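\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\cal X}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\Eb}{{\mathbb{E}}}
\newcommand{\Rb}{{\mathbb{R}}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{Minimax rates of recursive regression estimation with bounded memory for dependent functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a recursive estimator must remember in order to regress a real response on a curve when the semi-norm is unknown. In the functional single index model with dependent Gaussian curves, we obtain, up to logarithmic factors, the smallest mean square error at a given curve over all recursions that read $n$ observations and keep $M$ bits. For Brownian curves and a Lipschitz link it is $n^{-1/2}+M^{-2/5}$. The optimal rate therefore requires $n^{5/4}$ bits, whereas two counters suffice for the optimal rate when the semi-norm is known. For every polynomial decay of the eigenvalues, no recursion does essentially better than storing raw observations until the memory is full. The integrated error is also determined for curves at least as rough as Brownian motion. The lower bounds rest on no computational assumption.\bigskip

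\noindent{\bf Classcode:} 62G08, 62C20, 62L12, 62R10, 68Q17.
\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the storage needed to regress a real response on a curve by a recursive method. Kernel estimators for such data are presented in Ferraty and Vieu \cite{FV}, and Masry \cite{Masry} studied them for mixing series. When they are built on the norm of the function space, their rates are typically slower than any power of the sample size, and this cannot be avoided (Mas \cite{Mas}, Meister \cite{Meister}). Polynomial rates are obtained with a semi-norm that reduces the dimension, the simplest being $|\la\theta,\cdot\ra|$. The direction $\theta$ is seldom known, which leads to the functional single index model of Ferraty et al. \cite{FPV}. Chen et al. \cite{CHM} proved a polynomial rate in this model, with any exponent below $1/4$ for Gaussian curves and a Lipschitz link, and did not pursue its optimality.

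Recursive kernel estimators for curves were introduced by Amiri et al. \cite{ACT} and extended to dependent data by Amiri and Thiam \cite{AT}. They are proposed because they keep the rate of the ordinary estimator without keeping the sample. For a real covariate this hope is justified: Zhang and Simon \cite{ZS} and Quan and Lin \cite{QL} attain minimax rates in one pass, with about as much memory as it takes to write down the final estimate. For curves, however, the results of \cite{ACT,AT} take the semi-norm as given.

Our aim is to find what recursion can achieve when the semi-norm has to be learned. We compute the minimax error as a function of both the sample size and the memory. It turns out that recursion saves essentially nothing. Even to estimate the regression at one curve specified in advance, a rate optimal recursion needs a memory that grows faster than the sample size.

The closest lower bounds come from learning theory. Raz \cite{Raz} proved that a parity of $d$ bits cannot be learned quickly with $o(d^2)$ bits of memory, and Garg et al. \cite{GRT} extended this to a large class of problems. For labels with signal level $a$, Garg et al. \cite{GKLR} obtained the order $d^2/a$ and conjectured $d^2/a^2$. The preprints \cite{LPN,Noisy} treat the optimal bound for noisy parities and further trade-offs for noisy labels. Gaussian models of finite dimension are studied in \cite{SSV,HD}, and Brown et al. \cite{BBS} give classification problems in which a nearly minimal sample has to be stored. The cosine alternatives that we use are known from conditional lower bounds on computing time (Song et al. \cite{SZB}).

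We do not know how to deduce our rates from these works. Here the signal is weak, and it is carried by a small fraction $q$ of the observations, namely those close to the target curve for the unknown semi-norm. A recursion that could recognize them would discard all the others. We prove that it cannot, and obtain a memory bound of order $d^2/(a^2q)$. The method is to show that any recursion with less memory acts like the selection of a subsample.

Section \ref{model} defines the estimators and their risks. Section \ref{results} states the assumptions and the results, and Section \ref{proofs} contains the proofs.

\section{Recursive estimates with bounded memory}\label{model}

Let $(\X_t,Y_t)$, $t\ge1$, be a stationary process, with $Y_t$ real and $\X_t$ in a separable Hilbert space $\cal E$, and let $r(\chi)=\Eb(Y_t\mid\X_t=\chi)$. Given a semi-norm $\|\cdot\|_*$, the simplest estimator of \cite{ACT,AT} is
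\begin{equation}\label{AT}
\frac{\sum_{t=1}^nY_t\,K(\|\chi-\X_t\|_*/h_t)}{\sum_{t=1}^nK(\|\chi-\X_t\|_*/h_t)}.
\end{equation}
It is computed from two running sums. We consider the semi-norms $\|\cdot\|_*=|\la\theta,\cdot\ra|$. Among projection semi-norms of nondegenerate Gaussian curves, these are the only ones compatible with Theorem 1 of \cite{AT}. Indeed, that theorem requires $nh_n^2\to0$ and $n\phi(h_n)\to\infty$, where $\phi$ is the small ball function.

To cover every possible recursion, we restrict only the size of its state. An \emph{$M$-bit recursive estimator} has states $W_t\in\{0,1\}^M$, with $W_0$ fixed, and is given by
\[
W_t=\Psi_t(W_{t-1},\X_t,Y_t,U)\quad(1\le t\le n),\qquad \hat r_n(\chi)=\Phi(W_n,U,\chi).
\]
Here $U$ is a random seed, independent of the data and not counted in the memory. The measurable maps $\Psi_t$ and $\Phi$ are arbitrary, and may depend on $n$ and on the law of $(\X_t)$. In particular, the current curve is read exactly and computing time is unlimited. Memory has to be counted in bits, since one real number of unlimited precision can encode the whole sample. We set
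\[
R_\chi(n,M)=\inf\sup\Eb\left[\hat r_n(\chi)-r(\chi)\right]^2,\qquad
R(n,M)=\inf\sup\Eb\int(\hat r_n-r)^2\,d\Pb_{\X_1}.
\]
The infima are over all $M$-bit recursive estimators. In the first one, the maps $\Psi_t$ may also depend on $\chi$. The law of $(\X_t)$ is fixed, and the suprema are over all models satisfying (H2) and (H3) below.

\section{Assumptions and main results}\label{results}
\subsection{Assumptions}

Fix an orthonormal basis $(e_l)_{l\ge1}$ of $\cal E$ and numbers $b>1$ and $0<\beta\le1$.
\begin{enumerate}
\item[(H1)] $(\X_t)$ is a stationary centered Gaussian process. There are $c_1,c_2>0$ such that, for every finite sequence $(u_t)$ in $\cal E$,
\[
c_1\sum_{t,l}l^{-b}\la u_t,e_l\ra^2\le\text{Var}\sum_t\la u_t,\X_t\ra\le c_2\sum_{t,l}l^{-b}\la u_t,e_l\ra^2 .
\]
\item[(H2)] $|Y_t|\le1$. Given the process $(\X_t)$, the responses are independent, and the law of $Y_t$ is a fixed function of $\X_t$.
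\item[(H3)] $r=g(\la\theta,\cdot\ra)$, where $\|\theta\|\le1$, $|g|\le1$ and $|g(s)-g(s')|\le|s-s'|^\beta$ for all $s,s'$.
\item[(H4)] The target curve satisfies $\sum_ll^b\la\chi,e_l\ra^2<\infty$.
\end{enumerate}

Independent Brownian motions $B_t$ in $L^2[0,1]$ satisfy (H1) with $b=2$. So does the autoregression $\X_t=\rho\X_{t-1}+B_t$ with $|\rho|<1$, and more generally any scalar linear filter of $(B_t)$ whose transfer function has modulus bounded away from zero and infinity. No mixing rate is required. Assumption (H2) lets the conditional variance depend on the curve, as in \cite{AT}. Our lower bounds already hold for responses equal to $\pm1$. Assumption (H4) says that $\chi$ belongs to the Cameron--Martin space of $\X_1$. For Gaussian curves this is the usual condition behind the small ball factorization used in \cite{Masry,AT}.

\subsection{Main results}

We write $A\approx B$ if $(\ln n)^{-c}B\le A\le(\ln n)^cB$ for all $n\ge n_0$ and all $M\ge1$, where $c$ and $n_0$ depend only on $b,\beta,c_1,c_2$ and $\chi$. The first theorem gives the mean square error at a fixed curve, which is the criterion of \cite{ACT,AT}.

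\begin{theorem}\label{point}
Under (H1)--(H4),
\[
R_\chi(n,M)\approx n^{-\frac{2\beta}{2\beta+1+2/b}}+M^{-\frac{2\beta}{2\beta+1+4/b}}.
\]
The upper bound is attained by a recursion that stores rounded coordinates of the first curves, with their responses, until its memory is full, and ignores the remaining data.
\end{theorem}

The first term is the rate with unlimited memory. Up to logarithmic factors, it is attainable if and only if
\[
M\ge n\,d_n,\qquad d_n=n^{2/(2\beta b+b+2)}.
\]
Here $d_n$ is the number of coordinates of each curve that the optimal estimator uses. The memory needed is thus the size of the entire sample at that resolution. With $M=n^{o(1)}$, no polynomial rate is possible. In contrast, when $\theta$ is known, \eqref{AT} with a uniform kernel, a constant bandwidth and responses $\pm1$ attains $n^{-2\beta/(2\beta+1)}$ with $O(\ln n)$ bits.

The integrated error is given by the next theorem.

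\begin{theorem}\label{integ}
Under (H1)--(H3) with $1<b\le2$,
\[
R(n,M)\approx n^{-\frac{2\beta}{2\beta+2/b}}+M^{-\frac{2\beta}{2\beta+4/b}}.
\]
The lower bound holds for every $b>1$.
\end{theorem}

For Brownian curves and $\beta=1$ this reads $n^{-2/3}+M^{-1/2}$. Not knowing $\theta$ then costs nothing in the exponent of $n$, and the final estimate can be written with about $n^{1/3}$ bits. Computing it recursively nevertheless takes about $n^{4/3}$ bits. We have not determined the integrated error for $b>2$, nor the exact powers of the logarithm. The estimators giving the upper bounds use the covariance of $\X_1$ and an exhaustive search.

Both lower bounds come from a result on the following experiment. Put $L=\lceil\ln n\rceil$ and $\kappa=d_0=L^3$. We observe $Z_t=(\xi_t,\zeta_t,Y_t)$, $1\le t\le n$, where the vectors
\[
\xi_t\sim N(m_t,\sigma_t^2I_d),\quad\sigma_t^2\ge150\kappa/d,\qquad\zeta_t\sim N(m_t',I_{d_0}/d_0)
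\]
are independent and have arbitrary means. Under $\Qb$, the $Y_t$ are independent uniform signs, independent of these vectors. The parameter $x=(\eta,\vartheta)\in\Rb^d\times\Rb^{d_0}$ has the standard Gaussian prior $\pi$. The law $\Pb_x$ has density $\prod_t(1+\Delta_t)$ with respect to $\Qb$, where
\[
\Delta_t=a\,Y_t\,w_t\cos\left(\la\xi_t,\eta\ra+\varphi_t\right),\qquad w_t=\ind_{\{|\la\zeta_t,\vartheta\ra|\le q\}}.
\]
Here $0<q\le\infty$, and $\varphi_t$ is any measurable function of $(\zeta_t,\vartheta)$. Put $\bar q=\min(q,1)$. A quantity is called \emph{negligible} if it is $O(n^{-p})$ for every $p$, uniformly in all the other parameters.

\begin{theorem}\label{sub}
Assume that
\begin{equation}\label{cond}
L^6\le d\le n,\qquad 0<a\le1/8,\qquad a^2\bar q\,\min(n,M/d)\le d/L^9 .
\end{equation}
Let $W_t=\Psi_t(W_{t-1},Z_t)$ be any recursion in $\{0,1\}^M$. There are a set $C\subset\{1,\dots,n\}$, depending on the data but not on $x$, with $|C|\le\lceil2L^4M/d\rceil$, and an event $G$, determined by $(x,C,(Z_t)_{t\in C})$, such that
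\begin{equation}\label{repr}
\int\sum_w\left|\Pb_x(W_n=w)-\Eb_\Qb\Big[\ind_{\{W_n=w\}}\ind_G\prod_{t\in C}(1+\Delta_t)\Big]\right|\pi(dx)
\end{equation}
is negligible. Moreover, the total variation distance between the laws of $W_n$ under $\int\Pb_x\,\pi(dx)$ and under $\Qb$ is negligible.
\end{theorem}

Thus the likelihood of the final state is a mixture of likelihoods of subsamples of size about $M/d$, chosen without reference to the parameter. The plan of simulating an arbitrary recursion by a structured one goes back to Raz \cite{Raz}, who used affine subspaces for noiseless parities.

\section{Proofs}\label{proofs}

Throughout, $n$ is large, and $c$ stands for positive constants that need not be equal. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. Two elementary facts are used repeatedly. First, at most $(2p+1)^s$ vectors $v\in\mathbb Z^p$ satisfy $|v|_1\le s$. Second, if $\xi\sim N(m,\sigma^2I_p)$, then
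\begin{equation}\label{ball}
\Pb\left(|\xi|^2\le\sigma^2p/150\right)\le(e/150)^{p/2}\le e^{-2p}.
\end{equation}
This follows from $\Eb e^{-\lambda|\xi|^2/\sigma^2}\le(1+2\lambda)^{-p/2}$ with $1+2\lambda=150$.

In the setting of Theorem \ref{sub}, put
\[
k=\lfloor d/L^2\rfloor,\quad j=20k,\quad\tau=d/L^4,\quad D=\lceil2M/\tau\rceil,\quad N=\min(n,D+1),\quad N'=\lceil L(\bar qN+1)\rceil.
\]
Since $N\le2L^4\min(n,M/d)+2$, condition \eqref{cond} gives
\begin{equation}\label{par}
a^2N'\le2d/L^4+4L\le k/L,\qquad(4n+1)^{6j}\le e^{d/4},\qquad\tau\ge L^2.
\end{equation}
Write $\xi(v)=\sum_tv_t\xi_t$ and $Z_C=(Z_t)_{t\in C}$. A set of indices $C$ is \emph{regular} if
\begin{enumerate}
\item[(a)] $|\xi(v)|^2>\kappa|v|^2$ for all nonzero $v\in\mathbb Z^C$ with $|v|_1\le4j$;
\item[(b)] each $\zeta_t$, $t\in C$, is at distance more than $1/18$ from the span of any $L-1$ or fewer other vectors $\zeta_s$, $s\in C$.
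\end{enumerate}
Let $I_C$ be the indicator that $C$ is regular and $\sum_{t\in C}w_t\le N'$. It does not depend on $\eta$, and $I_C\le I_A$ if $A\subset C$. Finally, set
\[
S_C=\sum_{t\in C}\Delta_t,\qquad\Lambda_C=\ind_{\{|S_C|\le k\}}\prod_{t\in C}(1+\Delta_t),\qquad T_C=\sum_{B\subset C,\ |B|<j}\ \prod_{t\in B}\Delta_t.
\]
Note that $0\le\Lambda_C\le e^k$. The symbols $\Eb_\eta$, $\Pb_\eta$ and $\|\cdot\|_p$ refer to integration in $\eta$ alone.

\subsection{Preliminary lemmas}

Lemmas \ref{reg}--\ref{peel} are stated under the assumptions of Theorem \ref{sub}. Lemmas \ref{bern} and \ref{kernel} serve for the upper bounds.

\begin{lemma}\label{reg}
If the set $C$ is a function of the data and $|C|\le N$, then $(\Qb\otimes\pi)(I_C=0)$ is negligible.
\end{lemma}
{\it Proof.} By \eqref{ball}, condition (a) fails for $\{1,\dots,n\}$ with probability at most $(2n+1)^{4j}e^{-2d}$. For (b), apply \eqref{ball} to the projection of $\zeta_t$ on the orthogonal complement of the span, which has dimension at least $d_0/2$. The failure probability is at most $(n+1)^Le^{-d_0}$.

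Now fix data for which $C$ is regular. If $q\ge1$, then $N'\ge N$ and $I_C=1$. Otherwise, by (b) and successive conditioning, any $L$ given indices of $C$ all have $w_t=1$ with $\pi$-probability at most $(15q)^L$. Hence
\[
\pi\Big(\sum_{t\in C}w_t>N'\Big)\le\binom NL(15q)^L\Big/\binom{N'}L\le\left(\frac{15eqN}{N'}\right)^L\le\left(\frac{15e}L\right)^L,
\]
which is negligible. \hfill$\square$

\begin{lemma}\label{poly}
If $I_C=1$, then
\begin{enumerate}
\item[(i)] $\|\Lambda_C-T_C\|_4\le e^{-9k}$;
\item[(ii)] $\Eb_\eta\Lambda_C-1$ is negligible;
\item[(iii)] $\|\Lambda_C-\Lambda_A\Lambda_{C\setminus A}\|_1$ is negligible for every $A\subset C$.
\end{enumerate}
\end{lemma}
{\it Proof.} Write the cosines as sums of exponentials and use $\Eb_\eta e^{{\rm i}\la\xi,\eta\ra}=e^{-|\xi|^2/2}$. With $p=2j$, condition (a) gives
\[
\Eb_\eta S_C^{2p}\le(a/2)^{2p}\sum e^{-\kappa|v|_1/2}.
\]
The sum is over sequences of $2p$ signed indices $t\in C$ with $w_t=1$, and $v_t$ is the sum of the signs attached to $t$. All but $|v|_1$ positions of such a sequence can be matched in pairs having the same index and opposite signs. There are at most $4^p(2p)^p$ partial matchings. Given the matching, each pair contributes a factor at most $2N'$ to the sum, and each unmatched position a factor at most $2ne^{-\kappa/2}\le1$. Thus $\Eb_\eta S_C^{2p}\le(4pN'a^2)^p$. By \eqref{par}, the variable $V_C=|S_C|/k$ satisfies
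\begin{equation}\label{mom}
\Eb_\eta V_C^{4j}\le(160/L)^{2j},\qquad\text{so that}\qquad\Pb_\eta(V_C>1/2)\le e^{-j}.
\end{equation}

We next use a standard bound on elementary symmetric polynomials (compare \cite{GY}). For complex $z$ with $|z|=\rho$, we have $|1+z\Delta_t|^2\le\exp(2\Delta_t{\rm Re}\,z+\rho^2\Delta_t^2)$. Since $\sum_{t\in C}\Delta_t^2\le k$, Cauchy's inequality bounds the coefficient of $z^i$ in $\prod_{t\in C}(1+z\Delta_t)$ by $\rho^{-i}\exp(\rho kV_C+\rho^2k/2)$. Taking $\rho=2$ when $V_C\le1$, and $\rho=1/V_C$ otherwise, we get
\[
|\Lambda_C-T_C|\le2^{1-j}e^{4k}+je^{3k/2}V_C^j .
\]
Together with \eqref{mom}, this proves (i). By (a), $|\Eb_\eta T_C-1|\le\sum_{i\ge1}(nae^{-\kappa/2})^i$, and (ii) follows. The two functions in (iii) lie in $[0,e^{2k}]$ and coincide when $V_A$ and $V_{C\setminus A}$ are at most $1/2$. Their distance is therefore at most $2e^{2k-j}$. \hfill$\square$
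\medskip

The next lemma is a Euclidean, approximate analogue of the Karger-type bound of Khanna et al. \cite{KPS} on the number of light words of a linear code. Its proof uses the prediction error decomposition familiar from online ridge regression.

\begin{lemma}\label{count}
Let $|J|\le2n$, $u\ge1$ and $1\le i\le2j$. Let ${\cal F}\subset\{0,\pm1\}^J$ consist of vectors with $|v|_1\le i$. Suppose that for every nonempty $H\subset J$ there is a subspace $E_H\subset\Rb^H$, of dimension at most $2|H|/L^4$, such that every difference of two elements of $\cal F$ supported in $H$ lies within distance $2\sqrt u$ of $E_H$. Then
\[
|{\cal F}|\le\exp(i+200L^2u).
\]
\end{lemma}
{\it Proof.} Let ${\cal F}'\subset\cal F$ be a nonempty family whose members agree outside a nonempty set $H$. We shall find a large subfamily whose members agree outside a set of size $\lfloor|H|/2\rfloor$.

Order $H$ by increasing frequency of the event $v_t\ne0$ in ${\cal F}'$, and let $A$ consist of the first $\lceil|H|/2\rceil$ coordinates. The frequencies sum to at most $i$, so those in $A$ are at most $2i/|H|$.

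Let $P$ be the orthogonal projection on $E_H$ and $\Sigma=I+8jP$. The Cholesky factorization of $\Sigma$ gives
\[
y^\top\Sigma^{-1}y=\sum_{t\in H}\frac{(y_t-\hat y_t)^2}{\lambda_t},\qquad\lambda_t\ge1,\qquad\prod_{t\in H}\lambda_t=(1+8j)^{\dim E_H},
\]
where $\hat y_t$ is a fixed linear function of the coordinates preceding $t$. Call $t$ a pivot if $\lambda_t>2$. There are at most $\dim E_H\log_2(1+8j)\le4|H|/L^3$ pivots. By Markov's inequality, at least half of the $v\in{\cal F}'$ are nonzero at no more than $16i/L^3$ pivots of $A$.

Fix $v^\circ\in{\cal F}'$, and for $v\in{\cal F}'$ put $y=v-v^\circ$. As $|y|^2\le8j$, we have $y^\top\Sigma^{-1}y\le4u+1$. Let $\epsilon_t$ be the difference between $y_t$ and the integer nearest to $\hat y_t$. It is an integer and $|\epsilon_t|\le2|y_t-\hat y_t|$. The sum of the $|\epsilon_t|$ over non-pivots is thus at most $8(4u+1)\le40u$.

The restriction of $v$ to $A$ can be recovered, coordinate after coordinate, from its values at the pivots of $A$ and the $\epsilon_t$ at the other points of $A$. Hence a proportion at least
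\[
\tfrac12(4n+1)^{-16i/L^3-40u}
\]
of ${\cal F}'$ has the same restriction to $A$. These vectors agree outside $H\setminus A$.

Start from $H=J$ and ${\cal F}'=\cal F$. After at most $2L$ such steps, $H$ is empty and a single vector remains. Therefore
$\ln|{\cal F}|\le2L\left[\ln2+2L(16i/L^3+40u)\right]\le i+200L^2u$. \hfill$\square$
\medskip

A law $\nu$ of $Z_B$ is called \emph{dense} if, for every $H\subset B$, its marginal on $Z_H$ has density at most $e^{\tau|H|}$ with respect to $\Qb$. The main step is that observations with a dense law can be deleted from the likelihood.

\begin{lemma}\label{forget}
Let $A$ and $B$ be disjoint, fix $Z_A$ and $\vartheta$, and let $\nu$ be a dense law of $Z_B$. Then
\[
\Big\|\int I_{A\cup B}\,(\Lambda_{A\cup B}-\Lambda_A)\,d\nu\Big\|_1\quad\text{is negligible.}
\]
\end{lemma}
{\it Proof.} We may assume $I_A=1$. Put $F=\int I_{A\cup B}(\Lambda_B-1)\,d\nu$. By Lemma \ref{poly}(iii), it suffices to bound $\Eb_\eta\Lambda_A|F|$. By Lemma \ref{poly}(ii) and the Cauchy--Schwarz inequality, its square is at most $2\Eb_\eta\Lambda_AF^2$. Let $B'$ be a disjoint copy of $B$, put $J=B\cup B'$, and give $Z_J$ the dense law $\nu\otimes\nu$. Then
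\[
\Eb_\eta\Lambda_AF^2=\int I_{A\cup B}I_{A\cup B'}\,\Eb_\eta\left[\Lambda_A(\Lambda_B-1)(\Lambda_{B'}-1)\right]d(\nu\otimes\nu).
\]
By Lemma \ref{poly}(i) and H\"older's inequality, replacing each $\Lambda$ by the corresponding $T$ changes this by at most $3e^{-9k}(e^k+2)^2$. Expanding the cosines gives
\[
\left|\Eb_\eta T_A(T_B-1)(T_{B'}-1)\right|\le\Gamma:=\sum_{v_0,v}a^{|v|_1}\exp\left(-\tfrac12|\xi(v_0)+\xi(v)|^2\right),
\]
where $v_0\in\{0,\pm1\}^A$, $|v_0|_1\le j$, and $v\in\{0,\pm1\}^J$, $1\le|v|_1\le2j$. By \eqref{par}, there are at most $e^{d/4}$ terms, so $\Gamma\le e^{d/4}$. It is enough to show that $\Gamma$ is negligible outside an event of $\nu\otimes\nu$-probability at most $3n^2e^{-d/2}$.

For an integer $u\ge1$, call $v$ a \emph{$u$-hit} if $|\xi(v_0)+\xi(v)|^2\le\kappa u$ for some $v_0$. Since $A$ is regular, two such $v_0$ for the same $v$ differ by at most $4u$ in $\ell^1$ norm. There are thus at most $(2n+1)^{4u}$ of them.

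{\it Short vectors.} Fix $v_0$ and $v$ with $|v|_1\le L^4$. By density and \eqref{ball}, the probability that $|\xi(v_0)+\xi(v)|^2\le\kappa$ is at most $e^{\tau L^4}e^{-2d}=e^{-d}$. So, except with probability $e^{-d/2}$, every $1$-hit has $|v|_1>L^4$.

{\it Differences of hits.} Let $\cal P$ be the nonrandom set of all points $\xi(v_0'-v_0)$. It has at most $(2n+1)^{2j}$ elements. A difference $y$ of two $u$-hits satisfies
\begin{equation}\label{diff}
y\in\mathbb Z^J,\qquad|y|_1\le4j,\qquad{\rm dist}(\xi(y),{\cal P})^2\le4\kappa u.
\end{equation}
A \emph{chain} in $H\subset J$ is a sequence $y_1,\dots,y_s$ of vectors supported in $H$ and satisfying \eqref{diff}, each at distance more than $2\sqrt u$ from the span of the preceding ones.

Fix vectors $y_1,\dots,y_s$ with this separation, and suppose for a moment that the $\xi_t$, $t\in J$, are independent with their original Gaussian laws. Given $\xi(y_1),\dots,\xi(y_{p-1})$, the vector $\xi(y_p)$ is Gaussian with covariance $\sigma^2I_d$, where $\sigma^2\ge4u\cdot150\kappa/d$. By \eqref{ball}, it meets the last condition in \eqref{diff} with conditional probability at most $|{\cal P}|e^{-2d}$. Summing over the choices of the vectors and using \eqref{par}, a chain of length $s$ exists in $H$ with probability at most $e^{-3ds/2}$.

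This event depends only on $Z_H$. Take $s=\lfloor2|H|/L^4\rfloor+1$, so that $ds\ge2\tau|H|$. Under $\nu\otimes\nu$ the probability is then at most
\[
e^{\tau|H|}e^{-3ds/2}\le e^{-d/2}e^{-\tau|H|}.
\]
Now $\sum_He^{-\tau|H|}\le(1+e^{-\tau})^{2n}\le2$, and nonempty chains can exist only for $u\le4j^2\le n^2$. So, except with probability $2n^2e^{-d/2}$, all chains in $H$ have length at most $2|H|/L^4$, for every $H$ and $u$. Taking for $E_H$ the span of a maximal chain, we can apply Lemma \ref{count} to the $u$-hits with $|v|_1=i$.

{\it Conclusion.} Outside the two exceptional events,
\[
\Gamma\le\sum_{i,u\ge1}(ae)^i\,e^{200L^2u}(2n+1)^{4u}e^{-\kappa(u-1)/2},
\]
where the terms with $u=1$ and $i\le L^4$ are omitted. Since $ae<e^{-1}$ and $\kappa=L^3$, this sum is negligible. \hfill$\square$
\medskip

The following decomposition is a measurable version of the one used by G\"o\"os et al. \cite{GLMWZ} and Coretti et al. \cite{CDGS}.

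\begin{lemma}\label{peel}
Let $f$ be a measurable function of $Z_C$ with values in $[0,1]$. The range of $Z_C$ has a measurable partition into a set $\Omega_*$ and sets $\Omega_A$, $A\subset C$, $|A|\le D$, with the following properties. First, $\int_{\Omega_*}f\,d\Qb\le e^{-\tau D}$. Second, under the measure $f\ind_{\Omega_A}d\Qb$, the conditional law of $Z_{C\setminus A}$ given $Z_A$ is almost surely dense.
\end{lemma}
{\it Proof.} Go through all subsets $A$ of $C$ in order of decreasing size. At the step for $A$, let $\Omega$ be the set of points not yet assigned, and for $H\subset C$ let $f_H(z_H)$ be the marginal density of $f\ind_\Omega\,d\Qb$. Assign the set
\[
\Omega_A=\Omega\cap\left\{f_A(z_A)\ge e^{\tau(|A|-D)}\right\}.
\]
It is empty if $|A|>D$, because $f\le1$. After this step, the marginal density on $A$ of the unassigned part is below $e^{\tau(|A|-D)}$ everywhere, and it can only decrease later. All strict supersets of $A$ were treated before $A$. Thus, at the step for $A$, we have $f_{A\cup H}/f_A\le e^{\tau|H|}$ for all $H\subset C\setminus A$ and all selected values of $z_A$. This is the second property. Let $\Omega_*$ be what remains after the step $A=\emptyset$. Its mass is below $e^{-\tau D}$. \hfill$\square$

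\begin{lemma}\label{bern}
Assume (H1). Let $F_t$ be a fixed measurable function of finitely many continuous linear forms of $\X_t$ and of $U_t$, where the $U_t$ are i.i.d. and independent of $(\X_t)$. If $|F_t|\le B$ and $\Eb F_t^2\le\sigma^2$, then for all $m\ge1$ and $s>0$,
\[
\Pb\left(\Big|\frac1m\sum_{t=1}^mF_t-\Eb F_1\Big|>c\Big[\sigma\sqrt{\frac sm}+\frac{Bs}m\Big]\right)\le2e^{-s}.
\]
\end{lemma}
{\it Proof.} We use Theorem 1(i) of Chen et al. \cite{CDP}. It states that if $G_1,\dots,G_m$ are jointly Gaussian centered vectors whose joint covariance matrix is at most $p$ times its block diagonal part, then $\Eb\prod_tf_t(G_t)\le\prod_t(\Eb f_t(G_t)^p)^{1/p}$ for all measurable $f_t\ge0$. By (H1), this applies with $p=c_2/c_1\ge1$. Integrating first in the $U_t$ and using Jensen's inequality, we get
\[
\Eb\exp\Big(\lambda\sum_{t\le m}(F_t-\Eb F_1)\Big)\le\left(\Eb e^{p\lambda(F_1-\Eb F_1)}\right)^{m/p}\le e^{mp\lambda^2\sigma^2}\qquad\text{for }|\lambda|\le\frac1{2pB}.
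\]
The claim follows from Markov's inequality. \hfill$\square$
\medskip

The last lemma provides a kernel, depending on two directions, which is accurate as soon as one of them is the true one.

\begin{lemma}\label{kernel}
Let $z\sim N(z_0,I_d)$ with $|z_0|\le c$, let $0<h\le1$, and let $v,v'$ be unit vectors. There is a function $K_{v,v'}$ with $|K_{v,v'}|\le c/h$ and $\Eb|K_{v,v'}(z)|\le3$ such that, for every bounded measurable $f$ and $v^*\in\{v,v'\}$,
\[
\left|\Eb\left[K_{v,v'}(z)f(\la v^*,z\ra)\right]-f(0)\right|\le\sup_{|s|\le2h}|f(s)-f(0)|.
\]
\end{lemma}
{\it Proof.} Put $s=\la v,z\ra$, $s'=\la v',z\ra$ and $\delta=(1-\la v,v'\ra^2)^{1/2}$. Then $s'=\la v,v'\ra s+\delta s''$, where $s$ and $s''$ are independent normal variables with variance one and bounded means.

If $\delta\le h$, the event $\{|s|\le h,\ |s'|\le2h\}$ has probability at least $ch$. We take its indicator divided by its probability.

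If $\delta>h$, the density $p$ of $(s,s')$ is at least $c/\delta$ on $[-\delta,\delta]^2$. With $\varrho_h$ the uniform density on $[-h,h]$, we take
\[
K_{v,v'}=\frac{\varrho_h(s)\varrho_\delta(s')+\varrho_\delta(s)\varrho_h(s')-\varrho_\delta(s)\varrho_\delta(s')}{p(s,s')}.
\]
The numerator is bounded by $1/(h\delta)$ and has $L^1$ norm at most $3$. Both of its marginals equal $\varrho_h$. \hfill$\square$

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem \ref{sub}}

We construct sets $C_t$ with $|C_t|\le D$, depending on $Z_1,\dots,Z_t$ only. Put $C_0=\emptyset$ and $C_t^+=C_{t-1}\cup\{t\}$. For each possible value $(w,C)$ of $(W_t,C_t^+)$, apply Lemma \ref{peel} to
\[
f(z)=\Qb\left(W_t=w,\ C_t^+=C\mid Z_C=z\right).
\]
On the event $\{W_t=w,\ C_t^+=C\}$, put $C_t=A$ if $Z_C\in\Omega_A$. If $Z_C\in\Omega_*$, put $C_t=\emptyset$ and say that step $t$ fails. Since $\tau D\ge2M$ and $\tau\ge L^2$, the $\Qb$-probability of failure is at most $2^M(n+1)^{D+1}e^{-\tau D}\le e^{-\tau/4}$, which is negligible.

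For functions of $(x,w)$, write $|||\mu|||=\int\sum_w|\mu(x,w)|\,\pi(dx)$. Set
\[
p_t(x,w)=\Pb_x(W_t=w),\qquad\mu_t(x,w)=\Eb_\Qb\left[\ind_{\{W_t=w\}}I_{C_t}\Lambda_{C_t}\right],
\]
and define $\mu_t^+$ in the same way with $C_t^+$ in place of $C_t$. We have $p_0=\mu_0$ and $p_t={\cal K}_tp_{t-1}$, where
\[
{\cal K}_t\mu(x,w)=\sum_{w'}\mu(x,w')\,\Eb_\Qb\left[(1+\Delta_t)\ind_{\{\Psi_t(w',Z_t)=w\}}\right].
\]
For each $x$ this is a Markov operator, so ${\cal K}_t$ is a contraction for $|||\cdot|||$.

{\it Adding an observation.} Since $Z_t$ is independent of the past under $\Qb$,
\[
{\cal K}_t\mu_{t-1}(x,w)=\Eb_\Qb\left[\ind_{\{W_t=w\}}I_{C_{t-1}}\Lambda_{C_{t-1}}(1+\Delta_t)\right].
\]
Note that $1+\Delta_t=\Lambda_{\{t\}}$. On $\{I_{C_t^+}=1\}$ we apply Lemma \ref{poly}(iii). By Lemma \ref{poly}(ii), the complementary event contributes at most $4(\Qb\otimes\pi)(I_{C_t^+}=0)$. By Lemma \ref{reg}, $|||{\cal K}_t\mu_{t-1}-\mu_t^+|||$ is negligible.

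{\it Deleting observations.} Write
\[
I_{C_t^+}\Lambda_{C_t^+}-I_{C_t}\Lambda_{C_t}=I_{C_t^+}\left(\Lambda_{C_t^+}-\Lambda_{C_t}\right)-\left(I_{C_t}-I_{C_t^+}\right)\Lambda_{C_t}.
\]
By Lemmas \ref{reg} and \ref{poly}(ii), the last term makes a negligible contribution to $|||\mu_t^+-\mu_t|||$, and so does the event that step $t$ fails. For the rest, condition on the absence of failure, on $W_t=w$, $C_t^+=C$, $C_t=A$, and on $Z_A$. The conditional law of $Z_{C\setminus A}$ is dense by construction, so Lemma \ref{forget} applies for every $\vartheta$. Hence $|||\mu_t^+-\mu_t|||$ is negligible.

Summing over $t\le n$, we find that $|||p_n-\mu_n|||$ is negligible. This is \eqref{repr}, with $C=C_n$ and $G=\{I_C=1,\ |S_C|\le k\}$. Finally, Lemmas \ref{reg} and \ref{poly}(ii) show that
\[
\sum_w\Big|\int\mu_n(x,w)\,\pi(dx)-\Qb(W_n=w)\Big|
\]
is negligible, which gives the last assertion. \hfill$\square$

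\subsubsection{Proof of Theorem \ref{point}}

{\it Lower bound.} Put $\gamma=b\beta+b/2$ and
\begin{equation}\label{choice}
d=\left\lceil L^9\min\left(n^{\frac1{1+\gamma}},M^{\frac1{2+\gamma}}\right)\right\rceil,\qquad\Theta=L^{5+2b}d^{b/2},\qquad a=\Theta^{-\beta}/8.
\end{equation}
Take $q=d^{-b/2}$. Then $a^2q\le d^{-\gamma}$, so \eqref{cond} holds. Define the normalized coordinates $s_{t,l}=c_1^{-1/2}l^{b/2}\la\X_t-\chi,e_l\ra$ and the vectors
\[
\zeta_t=d_0^{-1/2}(s_{t,l})_{l\le d_0},\qquad\xi_t^\circ=(150\kappa/d)^{1/2}(s_{t,l})_{d_0<l\le d_0+d}.
\]
By the lower bound in (H1), we may realize $(\X_t)_{t\le n}$ as
\begin{equation}\label{split}
\X_t=\X_t'+c_1^{1/2}\sum_{l\le d_0+d}l^{-b/2}G_{t,l}\,e_l,
\end{equation}
where the $G_{t,l}$ are independent standard normal variables, independent of the Gaussian process $(\X_t')$. Given $(\X_t')$, the vectors $\zeta_t$ and $\xi_t^\circ$ are independent and Gaussian, with covariances $I_{d_0}/d_0$ and $(150\kappa/d)I_d$, and they determine $\X_t$.

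Let $\omega$ be the average of $L^2$ independent uniform variables on $[1,2]$, and put $\psi(u)=\Eb\cos(\omega u)$. Then $\psi(0)=1$, $|\psi|\le1$, and
\begin{equation}\label{psi}
|\psi(u)-\psi(u')|\le2|u-u'|^\beta,\qquad|\psi(u)|\le(2L^2/|u|)^{L^2}.
\end{equation}
For $x=(\eta,\vartheta)$, define $\alpha_x\in\cal E$ by the identity
\[
\la\alpha_x,\X_t-\chi\ra=u_t:=\la\xi_t^\circ,\eta\ra+L^4q^{-1}\la\zeta_t,\vartheta\ra,
\]
and let $r_x^\pm=\pm a\psi(\la\alpha_x,\cdot-\chi\ra)$. The responses take the values $\pm1$, with conditional mean $r_x^\pm(\X_t)$.

The set ${\cal B}=\{|\eta|^2\le4d,\ |\vartheta|^2\le4d_0\}$ has a complement of negligible $\pi$-measure. For $x\in\cal B$ we have $\|\alpha_x\|^2\le cL^{8+3b}d^b\le\Theta^2$. So $r_x^\pm$ satisfies (H3) with $\theta=\alpha_x/\Theta$, and $r_x^\pm(\chi)=\pm a$.

For $x\in\cal B$, (H1) and (H4) show that the normal variable $\la\xi_t^\circ,\eta\ra$ has mean and standard deviation $O(\sqrt\kappa)$. It exceeds $L^3$ in absolute value with negligible probability. When it does not, $w_t=0$ implies $|u_t|\ge L^4-L^3$, and then $\psi(u_t)$ is negligible by \eqref{psi}. Replacing the conditional means $\pm a\psi(u_t)$ by $\pm aw_t\psi(u_t)$ therefore changes the law of the sample by a negligible amount in total variation.

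The modified responses can be generated by drawing independent copies $\omega_t$ of $\omega$ and giving $Y_t$ the mean $\pm aw_t\cos(\omega_tu_t)$. Conditionally on $(\X_t')$, $(\omega_t)$ and the seed $U$, this is the experiment of Theorem \ref{sub}, with
\[
\xi_t=\omega_t\xi_t^\circ,\qquad\varphi_t=\omega_tL^4q^{-1}\la\zeta_t,\vartheta\ra,
\]
the phase being shifted by half a period for the minus sign. The law $\Qb$ is the same for both signs.

Now draw $x$ from $\pi$ conditioned on $\cal B$. It follows that the laws of $(W_n,U)$ under the two mixtures, of the $r_x^+$ and of the $r_x^-$, are at negligible distance. Since $(y-a)^2+(y+a)^2\ge2a^2$ for all $y$, we obtain $R_\chi(n,M)\ge a^2/2$. By \eqref{choice},
\[
a^2\ge L^{-c}\left(n^{-\frac{b\beta}{1+\gamma}}+M^{-\frac{b\beta}{2+\gamma}}\right),
\]
and these are the announced exponents.
\medskip

{\it Upper bound.} With the same $\gamma$, now put
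\begin{equation}\label{choice2}
d=\left\lfloor\min\left(n^{\frac1{1+\gamma}},M^{\frac1{2+\gamma}}\right)\right\rfloor,\qquad h=d^{-b/2},\qquad m=\min\left(n,\left\lfloor\frac M{5dL}\right\rfloor\right).
\end{equation}
Then $d\le n$ and $h\ge1/n$. If $m=0$, then $M\le(5L)^2$ and the estimator $0$ is good enough. Otherwise $1/m\le1/n+10dL/M$.

Replace each $Y_t$ on arrival by a random sign with mean $Y_t$, which does not change $r$. Let $\Sigma_d$ be the covariance matrix of $(\la\X_1,e_l\ra)_{l\le d}$, and put
\[
z_t=z(\X_t)=\Sigma_d^{-1/2}\left(\la\X_t-\chi,e_l\ra\right)_{l\le d}.
\]
By (H1) and (H4), $z_t\sim N(z_0,I_d)$ with $|z_0|\le c$. Partition $\Rb^d$ into the cubes of side $n^{-2}$ that tile $[-n,n]^d$ and one remaining cell. For $t\le m$ the recursion stores $Y_t$ and the cell of $z_t$. This takes at most $5dL$ bits per observation. At the end, it draws $\tilde z_t$ from the law $N(z_0,I_d)$ conditioned on the stored cell. Thus $\tilde z_t$ has the same law as $z_t$.

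Let $\cal N$ be an $n^{-2}$-net of the unit sphere of $\Rb^d$ with $\ln|{\cal N}|\le3dL$. We can write
\[
\la\theta,\X_t-\chi\ra=\sigma\la v^\circ,z_t\ra+\sum_{l>d}\la\theta,e_l\ra\la\X_t-\chi,e_l\ra,\qquad|v^\circ|=1,\quad0\le\sigma\le\sqrt{c_2}.
\]
The last sum is normal, with mean and standard deviation $O(h)$. Choose $v^*\in\cal N$ nearest to $v^\circ$ and put $g^*(s)=g(\la\theta,\chi\ra+\sigma s)$. Then $g^*(0)=r(\chi)$ and, outside an event of negligible probability,
\begin{equation}\label{approx}
\left|r(\X_t)-g^*(\la v^*,z_t\ra)\right|+\left|r(\X_t)-g^*(\la v^*,\tilde z_t\ra)\right|\le cLh^\beta.
\end{equation}

For $v,v'\in\cal N$, set $\hat S(v,v')=m^{-1}\sum_{t\le m}Y_tK_{v,v'}(\tilde z_t)$. If $v^*\in\{v,v'\}$, Lemma \ref{kernel} and \eqref{approx} give $|\Eb\hat S(v,v')-r(\chi)|\le cLh^\beta$. The summands and their second moments are bounded by $c/h$. By Lemma \ref{bern} with $s=8dL$, except with probability $4n^{-5}$, all these pairs satisfy
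\[
|\hat S(v,v')-r(\chi)|\le\epsilon:=c\left(Lh^\beta+\sqrt{\frac{dL}{mh}}+\frac{dL}{mh}\right).
\]
We select a direction by pairwise comparison, in the spirit of Goldenshluger and Lepski \cite{GL} and Lepski and Serdyukova \cite{LS}. Let $\hat v$ minimize $\max_{v'}|\hat S(v,v')-\hat S(v,v)|$ over $v\in\cal N$. On the above event, this criterion is at most $2\epsilon$ at $v^*$, and hence at $\hat v$. Therefore
\[
|\hat S(\hat v,\hat v)-r(\chi)|\le|\hat S(\hat v,\hat v)-\hat S(\hat v,v^*)|+\epsilon\le3\epsilon.
\]
The estimator is $\hat S(\hat v,\hat v)$ truncated to $[-1,1]$. Its mean square error is at most
\[
c\min(1,\epsilon^2)+cn^{-5}\le cL^2\left(d^{-b\beta}+\frac{d^{1+b/2}}n+\frac{d^{2+b/2}}M\right),
\]
and \eqref{choice2} gives the result. \hfill$\square$

\subsubsection{Proof of Theorem \ref{integ}}

{\it Lower bound.} Use \eqref{choice} with $\gamma=b\beta$, and take $q=\infty$. Then \eqref{cond} holds. Let $\alpha_\eta$ be the vector $\alpha_x$ above without the term in $\vartheta$. Consider responses $\pm1$ with
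\[
r=a\cos\left(\la\alpha_\eta,\cdot\ra+\varphi\right),
\]
where $\eta$ is standard normal conditioned on $|\eta|^2\le4d$, and $\varphi$ is an independent uniform phase. As before, (H3) holds.

Fix any $\chi\in\cal E$. The phase $\varphi'=\varphi+\la\alpha_\eta,\chi\ra$ is uniform and independent of $\eta$, and
\[
r(\X_t)=a\cos\left(\la\xi_t^\circ,\eta\ra+\varphi'\right),\qquad r(\chi)=a\cos\varphi'.
\]
Condition on $\varphi'$, on $U$ and on the process $(\X_t')$ of \eqref{split}, and apply Theorem \ref{sub}. Assumption (H4) is not needed, since the means in that theorem are arbitrary. The law of $(W_n,U)$ given $\varphi'$ is thus at negligible distance from a law that does not depend on $\varphi'$, uniformly in $\chi$. We may assume $|\hat r_n|\le a$, so the Bayes risk at $\chi$ is at least $a^2(1/2-o(1))$. The prior does not depend on $\chi$, and integration in $\chi$ gives $R(n,M)\ge a^2/4$. This is the claimed bound.
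\medskip

{\it Upper bound.} Use \eqref{choice2} with $\gamma=b\beta$ and store the data as above, with $\chi=0$. Since $b\le2$, we have $1/h\le d\le n$. Let $\cal G$ be the class of functions $z\mapsto\tilde g(\la v,z\ra)$, where $v\in\cal N$ and $\tilde g$ takes values in $n^{-1}\mathbb Z\cap[-1,1]$, is constant on each of $\lceil2L/h\rceil$ consecutive intervals of length $h$ covering $[-L,L]$, and vanishes elsewhere. Then $\ln|{\cal G}|\le cL^2d$. Let $\hat f$ minimize $\sum_{t\le m}(Y_t-f(\tilde z_t))^2$ over $\cal G$, and put $\hat r_n=\hat f\circ z$.

Let $\bar r(\tilde z_1)=\Eb(Y_1\mid\tilde z_1)$, and let $\|\cdot\|$ now denote the norm of $L^2(N(0,I_d))$. By \eqref{approx} and Jensen's inequality, $\bar r$ is within $cLh^\beta$ of $g^*(\la v^*,\cdot\ra)$ in this norm. So is some element of $\cal G$. For $f\in\cal G$, the variable $(Y_t-f(\tilde z_t))^2-(Y_t-\bar r(\tilde z_t))^2$ is bounded by $4$, has mean $\|f-\bar r\|^2$, and has second moment at most $16\|f-\bar r\|^2$.

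Apply Lemma \ref{bern} with $s=\ln|{\cal G}|+L$. Except with probability $2/n$, the empirical mean of each of these variables is within $\frac12\|f-\bar r\|^2+cs/m$ of $\|f-\bar r\|^2$. On this event,
\[
\|\hat f-\bar r\|^2\le3\min_{f\in\cal G}\|f-\bar r\|^2+cs/m.
\]
Using \eqref{approx} once more, we obtain
\[
\Eb\int(\hat r_n-r)^2\,d\Pb_{\X_1}\le cL^3\left(d^{-b\beta}+\frac dn+\frac{d^2}M\right),
\]
and the choice of $d$ completes the proof. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{ACT} A. Amiri, C. Crambes and B. Thiam. Recursive estimation of nonparametric regression with functional covariate. {\it Comput. Statist. Data Anal.} 69, 2014.
\bibitem{AT} A. Amiri and B. Thiam. Consistency of the recursive nonparametric regression estimation for dependent functional data. arXiv preprint, April 2013.
\bibitem{BBS} G. Brown, M. Bun and A. Smith. Strong memory lower bounds for learning natural models. {\it COLT}, 2022.
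\bibitem{CHM} D. Chen, P. Hall and H.-G. M\"uller. Single and multiple index functional regression models with nonparametric link. {\it Ann. Statist.} 39, 2011.
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Adv. Math.} 280, 2015.
\bibitem{CDGS} S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. {\it EUROCRYPT}, 2018.
\bibitem{FPV} F. Ferraty, A. Peuch and P. Vieu. Mod\`ele \`a indice fonctionnel simple. {\it C. R. Math. Acad. Sci. Paris} 336, 2003.
\bibitem{FV} F. Ferraty and P. Vieu. {\it Nonparametric Functional Data Analysis}. Springer, 2006.
\bibitem{GKLR} S. Garg, P. K. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.
\bibitem{GRT} S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. {\it STOC}, 2018.
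\bibitem{GL} A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. {\it Bernoulli} 14, 2008.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. {\it SIAM J. Comput.} 45, 2016.
\bibitem{GY} P. Gopalan and A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. {\it Theory Comput.} 16, 2020.
\bibitem{KPS} S. Khanna, A. Putterman and M. Sudan. Code sparsification and its applications. {\it SODA}, 2024.
\bibitem{LS} O. Lepski and N. Serdyukova. Adaptive estimation under single-index constraint in a regression model. {\it Ann. Statist.} 42, 2014.
\bibitem{Mas} A. Mas. Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data. arXiv:0901.0264.
\bibitem{Masry} E. Masry. Nonparametric regression estimation for dependent functional data: asymptotic normality. {\it Stochastic Process. Appl.} 115, 2005.
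\bibitem{Meister} A. Meister. Optimal classification and nonparametric regression for functional data. {\it Bernoulli} 22, 2016.
\bibitem{QL} M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
\bibitem{Raz} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. {\it FOCS}, 2016.
\bibitem{SSV} V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. {\it STOC}, 2019.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. {\it NeurIPS}, 2021.
\bibitem{ZS} T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846.
\bibitem{LPN} An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
\bibitem{Noisy} Sample--memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.
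\bibitem{HD} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\end{thebibliography}

\end{document}
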